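\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{maintheorem}{Theorem}

\renewcommand{\P}[1]{{\mathbb{P}}\left[{#1}\right]}
\newcommand{\CondP}[2]{{\mathbb{P}}\left[{#1}\middle\vert{#2}\right]}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}
\newcommand{\eps}{\epsilon}
\newcommand{\herd}{\mathsf{H}}

\begin{document}
\title{Forward-Looking Agents Can Fail to Learn on the Complete Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Each of $n$ agents receives one private signal about a binary state,
  inducing a bounded, non-atomic belief. The agents then guess the
  state in every period, and all past guesses are public. If they are
  myopic, one round reveals the state up to an exponentially small
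  error.

  We show that if they are sufficiently patient then, for all large
  $n$, there is a symmetric perfect Bayesian equilibrium in which they
  all settle on the wrong action with probability bounded away from
  zero. For any positive discount factor, this probability can be
  arbitrarily close to one half when signals are weak enough. The
  equilibria involve no threats: agents suppress their signals because
  following them might start a cascade. Off path, a dissent from a
  cascade is treated as uninformative. We also find the exact lower
  bound on signal strength that guarantees learning in every
  equilibrium.
\end{abstract}

\section{Introduction}

Many people face the same binary decision day after day. Each starts
with a little private evidence about which option is better, and each
sees everything that the others have chosen so far. Changing one's mind
is free, and nobody's payoff depends on anybody else's choice. Will the
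group find the better option?

It is hard to think of a setting more favorable to social learning. The
familiar causes of herding are all absent: nobody moves first, no action
is irreversible, and no agent is more visible than another. If the
agents care only about the present then each follows her own evidence on
the first day, and the tally settles the matter. We show that foresight
alone can undo this conclusion.

Our model is that of Mossel, Sly and Tamuz~\cite{MST15}, played on the
complete network. They prove that strategic agents learn, in every Nash
equilibrium, on large connected undirected networks of bounded degree,
and more generally on the networks that they call egalitarian. Myopic
agents need no bound on the degrees~\cite{MST14}. To show that strategic
agents do need one, they construct the ``mad king'' example. It uses a
highly unequal network, whose central agent threatens to ignore his own
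information forever unless his subjects keep silent. They leave open
whether this equilibrium is perfect Bayesian, and doubt that the threat
is credible. One could therefore hope that large undirected networks
learn whenever threats must be credible, or at least when, in addition,
all agents have the same position and use the same strategy.

Both hopes fail. Let $\lambda$ be the discount factor, and let $Z_i$ be
the log-likelihood ratio of agent $i$'s signal, which we assume
throughout to be bounded and non-atomic. We prove three results about
the complete network with $n$ agents, as $n\to\infty$.
\begin{itemize}
\item For every signal distribution, and every $\lambda$ above an
  explicit threshold, there are symmetric perfect Bayesian equilibria in
  which, with probability bounded away from zero, every agent is wrong
  in every period after the first (Theorem~\ref{thm:patient}).
\item Very little foresight is needed when signals are weak. For every
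  $\eps>0$ there is a $\kappa>0$ such that this probability can be made
  asymptotically at least $\frac12-\eps$ whenever
  $|Z_i|\le\kappa\lambda^2$ (Theorem~\ref{thm:weak}). An arbitrarily
  large group then does hardly better than a coin toss.
\item The condition $|Z_i|\ge z$ guarantees learning in every
  equilibrium if and only if $e^z-1\ge\lambda^2/(1-\lambda)$
  (Theorem~\ref{thm:sharp}). In particular, the order $\lambda^2$ in the
  previous result cannot be improved as $\lambda\to0$.
\end{itemize}
By~\cite{MST15}, the same agents would learn with high probability in
every equilibrium if they were arranged in a ring. Adding links can thus
raise the error of the worst perfect Bayesian equilibrium from nearly
zero to nearly one half.

The reason is that others {\em defer} to an agent who speaks up. Suppose
that nearly everyone takes the same action in the first period, whatever
her signal. An agent who acts differently is then correctly believed to
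have a very strong signal. A few such agents are enough to start a
cascade, after which the rest of the group never reveals what it knows.
Each agent has a non-vanishing chance of being the one who tips the
balance. Since she too wants the group's information, she keeps silent.

No one is punished in these equilibria. Every first-period action
profile has positive probability, so the others interpret an agent's
first action by Bayes' rule, and up to an exponentially small correction
they respond as myopic agents would.

The results have limits. They assert that bad equilibria exist, not that
all equilibria are bad. They use the customary off-path belief that a
dissent from a cascade is a mistake which carries no information.
Finally, they concern the complete network. They show that perfection
does not restore learning on undirected networks, but they do not decide
whether the particular mad king profile of~\cite{MST15} is perfect.

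\vspace{0.15in}

Section~\ref{sec:example} works through a numerical example, and
Section~\ref{sec:model} defines the game. Section~\ref{sec:myopic} bounds
the incentive to depart from myopic play. Section~\ref{sec:silent}
reduces the existence of our equilibria to a sign change of an explicit
function of one variable; this reduction is proved in the appendices.
The three main theorems are proved in Sections~\ref{sec:non-learning}
and~\ref{sec:learning}, and Section~\ref{sec:conclusion} concludes.

\subsection{Related literature}

Information cascades were introduced by Banerjee~\cite{Ban92} and by
Bikhchandani, Hirshleifer and Welch~\cite{BHW92}, for agents who act
once and in a given order. Smith and S{\o}rensen~\cite{SS00} identified
the role of bounded beliefs. Repeated actions on a network were studied
by Gale and Kariv~\cite{GK03} and, for strategic agents, by Rosenberg,
Solan and Vieille~\cite{RSV09}. Mossel, Mueller-Frank, Sly and
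Tamuz~\cite{MMST20} show that when beliefs are unbounded, an infinite
group that agrees must also learn. This is why we consider bounded
beliefs.

Little is known about what forward-looking agents actually do in these
games. Migrow~\cite{Mig22} shows, in a symmetric model with two agents,
that myopic play is an equilibrium. The off-path rule that we use in
cascades is the one he calls belief inertia. Huang, Strack and
Tamuz~\cite{HST24} bound the speed of learning when a fresh signal
arrives in every period, so that eventual learning is not in question.

The closest precedents for the shape of our equilibria are in models of
irreversible investment. In Chamley and Gale~\cite{CG94} and
Chamley~\cite{Cha04}, a large economy can have an approximately Poisson
number of early investors, so that little information is released.
Bistritz, Heydaribeni and Anastasopoulos~\cite{BHA19} and
Hann-Caruthers, Pan and Tamuz~\cite{HPT24} also find failures of
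learning with irreversible actions. In those models an agent holds back
in order to keep an option open. Here there is no such option value, and
her only reason to hold back is her effect on what others will reveal.
The calculation of this effect resembles the pivotal reasoning of voting
theory~\cite{FP96,Mye98}.

We borrow two techniques. The idea of restricting some moves, solving
the restricted game, and then checking that the restriction does not
bind comes from the supplement of~\cite{MST15}. Taking weak limits of
joint distributions of types and actions follows Milgrom and
Weber~\cite{MW85}.

\section{An illustrative example}
\label{sec:example}

Let private beliefs range over $[0.4,0.6]$, so that the odds in favor of
state $1$ given one signal lie between $2/3$ and $3/2$. Let
$\lambda=0.7$. We argue informally, taking $n$ to be very large.

Say that an agent {\em speaks} if she plays $1$ at time $0$. Suppose that
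only agents with beliefs very near $0.6$ speak, and that the expected
number of speakers is $c$ in state $0$. It is then $1.5c$ in state $1$,
and in both states the number is Poisson. After $k$ agents have spoken,
the public odds are $1.5^k e^{-c/2}$. For $c=0.51$ and $k=0,1,2$ these
odds are about
\begin{align*}
  0.77,\qquad 1.16,\qquad 1.74.
\end{align*}
The first two can be overturned by a private signal. So if $k\le1$, the
silent agents act on their signals at time $1$, and everyone knows the
state at time $2$. The third cannot be overturned. So if $k\ge2$,
everyone plays $1$ forever.

Now take an agent with belief $0.6$. By speaking she lowers her chance
of a mistake at time $0$ by $0.2$. Her action affects what she learns
only if exactly one other agent speaks. In that case silence would teach
her the state at time $2$, whereas speaking leaves her playing $1$
forever, which is wrong in state $0$. She is therefore indifferent when
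\begin{align*}
  0.2 \;=\; 0.4\cdot c\,e^{-c}\cdot(\lambda^2+\lambda^3+\cdots),
\end{align*}
which holds at $c\approx0.51$. Agents with lower beliefs prefer silence.
In state $0$, two or more agents speak with probability about $9\%$, and
then the whole group is wrong forever, however large it is.

\subsection{From the limit to an exact equilibrium}

For finite $n$ the tally at time $1$ is occasionally inconclusive. Play
then continues for an unbounded time, and need not be myopic. Such events
are rare, but they cannot be ignored, since the cutoff type must be
exactly indifferent and continuation equilibria need not vary
continuously with the cutoff. We therefore find the cutoff and the whole
continuation together, as a single fixed point. A concavity argument
then shows that the best response at time $0$ is exactly a cutoff rule.

\section{Model}
\label{sec:model}

\subsection{Informational structure}

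There are $n$ agents and a state $S$, uniform on $\{0,1\}$. We identify
agent $i$'s signal with its log-likelihood ratio $Z_i$. Given $S=s$, the
signals are independent with law $\mu_s$, where
$d\mu_1(z)=e^z\,d\mu_0(z)$.

By a {\em signal distribution} we always mean such a pair in which
$\mu_0$ is non-atomic and has bounded support. We write $[-a,b]$ for the
convex hull of the support. Both $a$ and $b$ are positive, since
$\int e^z\,d\mu_0=1$. Exchanging the labels $0$ and $1$ of the states and
of the actions exchanges $a$ and $b$.

\subsection{The game}

At each time $t=0,1,2,\ldots$ the agents simultaneously choose actions
$A^i_t\in\{0,1\}$. The {\em history} $h$ at time $t$ lists all earlier
actions, and is public. Payoffs are not observed. A strategy of agent $i$
gives the probability $\sigma_i(h,z)$, measurable in $z$, that she plays
$1$ at $h$ when $Z_i=z$. She minimizes the expectation of her {\em cost}
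\begin{align*}
  \sum_{t\ge0}\lambda^t\,\ind{A^i_t\ne S},
\end{align*}
where $0<\lambda<1$. This is the game of~\cite{MST15} on the complete
network, written in behavior strategies. We denote
\begin{align*}
  \beta=\frac{\lambda^2}{1-\lambda}.
\end{align*}
A {\em wrong herd}, denoted $\herd$, is the event that $A^i_t\ne S$ for
all $i$ and all $t\ge1$.

\subsection{Equilibria}

The prior law of $(S,Z_1,\ldots,Z_n)$ is proportional to
$e^{s\sum_j z_j}\prod_j\mu_0(dz_j)$, and conditioning on actions
preserves this form. A {\em belief system} accordingly assigns to each
history $h$ and agent $j$ a probability measure $\nu^h_j$ on the support
of $\mu_0$, read as the law of $Z_j$ given $h$ and $S=0$. At $h$, agent
$i$ with signal $z_i$ holds the belief about $(S,Z_{-i})$ that is
proportional to $e^{s\sum_j z_j}\prod_{j\ne i}\nu^h_j(dz_j)$. The
probability $q_i(h,z)$ that she assigns to $S=1$ when her signal is $z$
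is thus given by
\begin{align}
  \label{eq:q}
  \frac{q_i(h,z)}{1-q_i(h,z)}=e^z\prod_{j\ne i}R^h_j,
  \qquad\text{where}\quad R^h_j=\int e^{y}\,d\nu^h_j(y).
\end{align}

A {\em perfect Bayesian equilibrium} is a strategy profile and a belief
system that satisfy the following conditions.
\begin{enumerate}
\item $\nu^\emptyset_j=\mu_0$. The belief about $j$ following $h$ depends
  on the actions taken at $h$ only through $j$'s own action. Whenever
  that action has positive probability under $\nu^h_j$ and
  $\sigma_j(h,\cdot)$, the belief is updated by Bayes' rule.
\item At every history, and for every value of her signal, each agent's
  continuation strategy is optimal given her belief.
\end{enumerate}
This is the definition of Fudenberg and Tirole~\cite{FT91}, applied to
the equivalent game with independent types in which the likelihood ratio
is moved into the payoffs. Every such equilibrium is a Nash equilibrium.
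It is {\em symmetric} if strategies and beliefs are invariant under
permutations of the agents.

The probabilities that $j$ plays $1$ at $h$, in states $0$ and $1$, are
\begin{align}
  \label{eq:x}
  x^0_j(h)=\int\sigma_j(h,z)\,d\nu^h_j(z),\qquad
  x^1_j(h)=\frac1{R^h_j}\int\sigma_j(h,z)\,e^z\,d\nu^h_j(z).
\end{align}
Given the state and the history, different agents act independently. So
the other agents matter to $i$ only through her current belief about $S$
and the array $x$.

Let $C_i(h,q,u)$ be her least expected cost from $h$ on, discounted to
$h$, if she assigns probability $q$ to $S=1$ and must now play $u$. It is
continuous in $q$ and $x$, in the product topology, because it is a
uniform limit of finite-horizon values, each of which is a minimum of
finitely many polynomials. The {\em advantage} of action $1$ is
\begin{align*}
  \Delta_i(h,z)=C_i(h,q,0)-C_i(h,q,1),\qquad q=q_i(h,z).
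\end{align*}
By the one-shot deviation principle, condition 2 holds if $\sigma_i=1$
wherever $\Delta_i>0$ and $\sigma_i=0$ wherever $\Delta_i<0$. An action is
{\em myopic} if it is at least as likely as the other action to equal
$S$, according to $q_i(h,z)$.

\section{Myopic behavior}
\label{sec:myopic}

An agent who is about to learn the state, or who nearly knows it already,
has little reason to be strategic. Versions of this observation appear
in~\cite{MST15,HST24}. We need the following form.

\begin{lemma}
  \label{lem:myopic}
  Let $q=q_i(h,z)$. Let $r$ be the least probability of error with which
  $i$ can guess $S$ after also seeing the actions that the others take
  at $h$. Then
  \begin{align*}
    |\Delta_i(h,z)-(2q-1)|\le\beta r.
  \end{align*}
  In particular, the myopic action is strictly optimal if
  $\min\{q,1-q\}<1/(2+\beta)$, that is, if her log-odds exceed
  $\log(1+\beta)$ in absolute value.
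\end{lemma}
\begin{proof}
  The current period contributes $2q-1$ to $\Delta_i$. Moves are
  simultaneous, so $r$ does not depend on $i$'s current action. Whatever
  that action is, she errs in the next period with probability at least
  $r$, and by repeating her best guess she can err with probability
  exactly $r$ in every future period. Her least future cost therefore
  lies in $[\lambda r,\ \lambda r+\beta r]$ after either action. The last
  assertion follows from $r\le\min\{q,1-q\}$.
\end{proof}

The lemma also applies, almost surely, along the path of a Nash
equilibrium, since there too agents choose optimal continuations.

\begin{claim}
  \label{clm:stay}
  Fix a Nash equilibrium and a time-$t$ history $h$ of positive
  probability. Suppose that each agent $i$ can compute at $h$ a guess
  $\hat S_i$ with $\CondP{\hat S_i\ne S}{h}\le\eps$. Then
  \begin{align*}
    \CondP{A^i_{t'}=S\text{ for all $i$ and all }t'\ge t}{h}
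    \ge1-n(3+\beta)\eps.
  \end{align*}
\end{claim}
\begin{proof}
  Condition on $h$. The probability that $i$ assigns to $\hat S_i\ne S$
  at time $t'\ge t$ is a martingale with mean at most $\eps$. By Doob's
  inequality, it ever reaches $1/(2+\beta)$ with probability at most
  $(2+\beta)\eps$. If it does not, then by Lemma~\ref{lem:myopic} she
  always plays $\hat S_i$. A union bound completes the proof.
\end{proof}

\section{Silent equilibria}
\label{sec:silent}

From now on the signal distribution and $\lambda$ are fixed while $n$
grows. An agent {\em speaks} if she plays $1$ at time $0$, and is
{\em silent} otherwise. Let $K$ be the number of speakers.

\begin{definition}
  \label{def:silent}
  A sequence of symmetric perfect Bayesian equilibria, one for each
  large $n$, is {\em silent}, with rates $c_n$ and window
  $\{k_-,\ldots,k_+\}$, if the following hold.
  \begin{enumerate}
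  \item[(i)] An agent speaks if and only if $Z_i>\theta_n$, where
    $\mu_0(Z>\theta_n)=c_n/n$, and $c_n$ is bounded away from $0$ and
    $\infty$.
  \item[(ii)] If $K$ is outside the window, beliefs are never updated
    again, and every agent acts myopically at every later history. Almost
    surely, all actions from time $1$ on equal $1$ if $K>k_+$, and equal
    $0$ if $K<k_-$.
  \item[(iii)] If $K$ is in the window, every agent acts myopically at
    time $1$, unless her belief is exponentially close (in $n$) to
    $1/2$. The time $1$ actions of any $n-1$ agents reveal $S$, up to an
    exponentially small probability of error.
  \end{enumerate}
\end{definition}

We use the same name when the labels $0$ and $1$ are exchanged. Let
$P_c(k)=e^{-c}c^k/k!$, with $P_c(-1)=0$.

\begin{claim}
  \label{clm:herd}
  In a silent sequence of equilibria,
  \begin{align*}
    \P{\herd}=\frac12\sum_{k>k_+}P_{c_n}(k)
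      +\frac12\sum_{k<k_-}P_{e^bc_n}(k)+o(1).
  \end{align*}
\end{claim}
\begin{proof}
  By (i), $\theta_n\to b$. Hence $K$ is asymptotically Poisson, with mean
  $c_n$ in state $0$ and mean $e^bc_n$ in state $1$. Outside the window
  apply (ii). Inside it, $\herd$ has vanishing probability, by (iii) and
  Claim~\ref{clm:stay}.
\end{proof}

The log-likelihood ratio of these two Poisson laws at $k$ is
\begin{align*}
  \Lambda_k(c)=kb-c(e^b-1).
\end{align*}
A silent agent's myopic action depends on her signal when
$-b<\Lambda_k(c)<a$. We say that a compact interval $J\subset(0,\infty)$
is {\em regular}, with window $\{k_-,\ldots,k_+\}$, if $0\le k_-\le k_+$
and, for all $c\in J$,
\begin{align}
  \label{eq:regular}
  \Lambda_{k_--1}(c)<-b<\Lambda_{k_-}(c),\qquad
  \Lambda_{k_+}(c)<a<\Lambda_{k_++1}(c).
\end{align}
On a regular interval we define
\begin{align}
  \label{eq:Gamma}
  \Gamma(c)=e^b-1
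  +\beta\left(e^{\Lambda_{k_-}(c)}P_c(k_--1)-P_c(k_+)\right).
\end{align}
Up to a positive factor, this is the limiting gain from speaking for an
agent with the highest signal. The term $e^b-1$ is her gain at time $0$.
The next term accounts for the event that she moves the count into the
window, and the last for the event that she moves it out.

\begin{theorem}
  \label{thm:criterion}
  Let $J$ be a regular interval, and suppose that $\Gamma$ is strictly
  positive at one endpoint of $J$ and strictly negative at the other.
  Then there is a silent sequence of equilibria with the window of $J$,
  with rates $c_n\in J$, and with $\Gamma(c_n)\to0$.
\end{theorem}

We prove Theorem~\ref{thm:criterion} in
Appendices~\ref{app:first}--\ref{app:incentives}.

\section{Non-learning}
\label{sec:non-learning}

\subsection{Patient agents}

\begin{maintheorem}
  \label{thm:patient}
  Fix a bounded, non-atomic signal distribution, and label the states so
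  that $a\ge b$. Let $m=\lfloor a/b\rfloor$ and
  $\bar c=((m+1)b-a)/(e^b-1)$. Suppose that
  \begin{align*}
    \frac{\lambda^2}{1-\lambda}>\frac{e^b-1}{P_{\bar c}(m)}.
  \end{align*}
  Then there is a silent sequence of symmetric perfect Bayesian
  equilibria in which
  \begin{align*}
    \lim_{n\to\infty}\P{\herd}=\frac12\sum_{k>m}P_{c^*}(k)>0,
  \end{align*}
  where $c^*$ is the unique solution in $(0,\bar c)$ of
  $\beta P_c(m)=e^b-1$.
\end{maintheorem}
\begin{proof}
  Since $0<(m+1)b-a\le b$, we have $0<\bar c<1\le m$. For
  $0<c<\bar c$,
  \begin{align*}
    \Lambda_{-1}(c)<-b<\Lambda_0(c),\qquad
    \Lambda_m(c)<mb\le a<\Lambda_{m+1}(c).
  \end{align*}
  So every compact subinterval of $(0,\bar c)$ is regular, with window
  $\{0,\ldots,m\}$, and $\Gamma(c)=e^b-1-\beta P_c(m)$. This function is
  strictly decreasing on $(0,\bar c)$. It is positive near $0$, and by
  assumption it is negative near $\bar c$. Apply
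  Theorem~\ref{thm:criterion} to an interval around its zero $c^*$. Then
  $c_n\to c^*$, and Claim~\ref{clm:herd} gives the limit.
\end{proof}

\subsection{Weak signals}

In the equilibria above, speaking can only deprive an agent of
information. When the window is far from $0$, speaking can also move the
count into it. For weak signals the two effects can be balanced while
the count almost always misses the window.

\begin{maintheorem}
  \label{thm:weak}
  For every $\eps>0$ there is a $\kappa>0$ with the following property.
  For every $\lambda\in(0,1)$ and every non-atomic signal distribution
  with $|Z_i|\le\kappa\lambda^2$ almost surely, there is a silent
  sequence of symmetric perfect Bayesian equilibria in which
  \begin{align*}
    \liminf_{n\to\infty}\P{\herd}\ge\tfrac12-\eps.
  \end{align*}
\end{maintheorem}
\begin{proof}
  Label the states so that $a\le b$, and assume $b\le1$. Fix an integer
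  $\ell\ge1$ so large that $\max_kP_c(k)\le\eps/2$ for all $c\ge\ell/2$.
  Use the variable $v=c(e^b-1)/b$, so that $\Lambda_k(c)=b(k-v)$. Note
  that $v/2\le c<v$, and that $c/v\to1$ as $b\to0$.

  Suppose first that $a\le3b/4$. For $\ell<v\le\ell+\frac15$,
  condition~\eqref{eq:regular} holds with $k_-=k_+=\ell$, and
  \begin{align*}
    \Gamma=e^b-1+\beta P_c(\ell-1)
      \left[e^{b(\ell-v)}-\frac c\ell\right].
  \end{align*}
  As $v\downarrow\ell$ the bracket tends to $1-b/(e^b-1)>0$. So we can
  choose the left endpoint of $J$ with $v$ slightly above $\ell$ and
  $\Gamma>0$. For the right endpoint take $v=\ell+\frac15$, where the
  bracket tends to $-1/(5\ell)$ as $b\to0$.

  Suppose next that $a>3b/4$. Let $J$ correspond to
  $\ell+\frac14\le v\le\ell+\frac34$. Then~\eqref{eq:regular} holds with
  $k_-=\ell$ and $k_+=\ell+1$, and
  \begin{align*}
    \Gamma=e^b-1+\beta P_c(\ell-1)
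      \left[e^{b(\ell-v)}-\frac{c^2}{\ell(\ell+1)}\right].
  \end{align*}
  As $b\to0$ the bracket tends to $1-v^2/(\ell^2+\ell)$. This is positive
  at the left endpoint and negative at the right one.

  Hence there are $b_0\in(0,1]$ and $\zeta>0$, depending only on $\ell$,
  such that in both cases, if $b\le b_0$, then $\Gamma>0$ at the left
  endpoint and
  \begin{align*}
    \Gamma\le e^b-1-\beta\zeta\le2b-\lambda^2\zeta
  \end{align*}
  at the right endpoint. Take any positive
  $\kappa<\min\{b_0,\ \zeta/2,\ \eps/(\ell+1)\}$. If
  $b\le\kappa\lambda^2$ then Theorem~\ref{thm:criterion} applies.

  The total variation distance between $P_c$ and $P_{e^bc}$ is at most
  $c(e^b-1)=vb\le\eps$. The window has at most two elements, so its
  $P_c$-probability is at most $\eps$. Claim~\ref{clm:herd} now gives
  $\P{\herd}\ge\frac12(1-2\eps)-o(1)$.
\end{proof}

\section{Learning}
\label{sec:learning}

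Silence is impossible when all signals are strong enough. The next
theorem determines how strong they have to be.

\begin{maintheorem}
  \label{thm:sharp}
  Fix $\lambda\in(0,1)$ and $z>0$, and consider bounded, non-atomic
  signal distributions with $|Z_i|\ge z$ almost surely.
  \begin{enumerate}
  \item If $e^z-1\ge\lambda^2/(1-\lambda)$, then for each such
    distribution there is an $\alpha>0$ such that, for all large $n$ and
    in every Nash equilibrium,
    \begin{align*}
      \P{A^i_t=S\text{ for all $i$ and all }t\ge1}\ge1-e^{-\alpha n}.
    \end{align*}
  \item If $e^z-1<\lambda^2/(1-\lambda)$, then some such distribution
    admits a silent sequence of equilibria with
    $\liminf_n\P{\herd}>0$.
  \end{enumerate}
\end{maintheorem}
\begin{proof}
  In the first case, non-atomicity gives $|Z_i|>\log(1+\beta)$ almost
  surely. By Lemma~\ref{lem:myopic}, $A^i_0=\ind{Z_i>0}$ almost surely.
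  Since $\mu_1(Z>0)>\mu_0(Z>0)$, Hoeffding's inequality shows that the
  time $0$ tally identifies $S$ with exponentially small error. Apply
  Claim~\ref{clm:stay} to each time $1$ history, and average over these
  histories.

  In the second case, fix $a$ with $z<a<\log(1+\beta)$. Choose $b$ between
  $a$ and $\log(1+\beta)$, and so close to the latter that
  \begin{align*}
    \beta e^{-\bar c}<e^b-1<\beta,
    \qquad\text{where}\quad\bar c=\frac{b-a}{e^b-1}.
  \end{align*}
  Let $\mu_0$ be the mixture of the uniform laws on $[-a,-z]$ and $[z,b]$
  for which $\int e^y\,d\mu_0(y)=1$. For $0<c<\bar c$,
  condition~\eqref{eq:regular} holds with $k_-=k_+=0$, and
  $\Gamma(c)=e^b-1-\beta e^{-c}$. This is negative near $0$ and positive
  near $\bar c$. The result follows from Theorem~\ref{thm:criterion} and
  Claim~\ref{clm:herd}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

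With bounded signals, a failure of learning among strategic agents
requires neither an unequal network nor a threat. On the complete
network, patient agents may withhold their signals because others would
take them too seriously, and so may impatient agents whose signals are
weak. A large population does not make an individual negligible here:
when almost everyone is silent, each of the few who speak has a fixed
effect on the public belief.

\subsection{Extensions and open problems}

Our construction relies on all agents seeing the same speakers. If a
small fraction of the links is deleted at random, then any few speakers
are missed by many agents, and the argument breaks down. It would be
interesting to know which networks support silence through deference
alone. Does it suffice that a bounded number of randomly chosen agents
are likely, between them, to be seen by everyone?

We have also assumed that a dissent from a cascade is ignored. If it were
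instead attributed to the agent with the most contrary signal, it could
reopen a shallow cascade. We do not know whether learning fails under
such beliefs.

Finally, Theorem~\ref{thm:sharp} is exact for a class of signal
distributions, but not for each distribution separately. For a given
distribution, for which discount factors do the agents learn in every
equilibrium?

\appendix

\section{The first round}
\label{app:first}

Throughout the appendices, $J$ is an interval as in
Theorem~\ref{thm:criterion} and $n$ is large. All estimates are uniform
in $c\in J$. Fix $\gamma>0$ such that the four inequalities
in~\eqref{eq:regular} hold on $J$ with slack greater than $3\gamma$.

Since $\mu_0$ is non-atomic, for each $c\in J$ there is a cutoff $\theta$
with $\mu_0(Z>\theta)=c/n$. Let $\nu^+_c$ and $\nu^-_c$ be $\mu_0$
conditioned on $Z>\theta$ and on $Z\le\theta$. These measures do not
depend on the choice of $\theta$, and are continuous in $c$ in total
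variation. Let $R^\pm_c=\int e^z\,d\nu^\pm_c$. An agent who sees that $k$
of the other agents have spoken has log-odds $Z_i+\Lambda^n_k$, where
\begin{align*}
  \Lambda^n_k=k\log R^+_c+(n-1-k)\log R^-_c.
\end{align*}

\begin{claim}
  \label{clm:first}
  For each fixed $k$, $\Lambda^n_k\to\Lambda_k(c)$. For large $n$ we have
  $\theta>b-\gamma$ and, for $0\le k\le n-1$,
  \begin{align*}
    \Lambda^n_k&<-b-2\gamma &&\text{if } k<k_-,\\
    -b+2\gamma<\Lambda^n_k&<a-2\gamma &&\text{if } k_-\le k\le k_+,\\
    \Lambda^n_k&>a+2\gamma &&\text{if } k>k_+.
  \end{align*}
  In particular, an agent with $Z_i\ge b-\gamma$ has log-odds above
  $\gamma$ if $k\ge k_-$, and below $-\gamma$ otherwise.
\end{claim}
\begin{proof}
  As $b$ is the top of the support, $\theta\to b$ and $R^+_c\to e^b$. From
  $\int e^z\,d\mu_0=1$ we get $R^-_c=(1-R^+_cc/n)/(1-c/n)$, and so
  $n\log R^-_c\to-c(e^b-1)$. This proves the convergence, and with it the
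  inequalities for $k\le k_++1$. The remaining ones follow because
  $\Lambda^n_k$ increases with $k$.
\end{proof}

Call a nonempty history {\em open} if the number of speakers in its first
round is in the window, and {\em closed} otherwise. At every time $1$
history, we let the belief about a speaker be $\nu^+_c$, and the belief
about a silent agent be $\nu^-_c$.

At closed histories we keep these beliefs forever, and let each agent
take her myopic action, breaking ties toward $0$. By
Claim~\ref{clm:first}, if $K>k_+$ then this action is $1$ for every silent
agent and for $\nu^+_c$-almost every speaker. If $K<k_-$ it is $0$ for
everyone. Therefore
\begin{align}
  \label{eq:closed}
  x^0_j(h)=x^1_j(h)=\ind{K>k_+}\qquad\text{at every closed history }h.
\end{align}
The constant beliefs thus satisfy Bayes' rule wherever it applies. No
agent can learn anything further, whatever she does, and so myopic play
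is optimal. Both equilibrium conditions hold at closed histories.

\section{A fixed point}
\label{app:fixed}

We next choose the rate $c$, together with strategies and beliefs at open
histories. To ensure that silent agents use their signals at time $1$, we
temporarily limit their strategic incentives at that time.

The function $\tau\mapsto\mu_1(Z>\tau)-\mu_0(Z>\tau)$ is continuous. It is
positive on $(-a,b)$, since it equals both
$\int_{z>\tau}(e^z-1)\,d\mu_0$ and $\int_{z\le\tau}(1-e^z)\,d\mu_0$. Let
$g>0$ be its minimum on $[-a+2\gamma,\ b-2\gamma]$.

A belief $q$ with log-odds $L$ satisfies $2q-1=\tanh(L/2)$. By
non-atomicity we can fix $\eta>0$, independent of $n$, such that
\begin{align}
  \label{eq:band}
  (\mu_0+\mu_1)\left\{z:\ \left|\tanh\tfrac{z+L}2\right|\le\eta\right\}
  \le g/4\qquad\text{for all }L\in\mathbb R.
\end{align}
At an open time $1$ history, let $\tilde\Delta_i(h,z)$ be the point of
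$[2q-1-\eta,\ 2q-1+\eta]$ nearest to $\Delta_i(h,z)$, where $q=q_i(h,z)$.
At later open histories, let $\tilde\Delta_i=\Delta_i$.

Write $\Delta_0(z)$ for the advantage of speaking at time $0$, when the
other agents use the cutoff of rate $c$. If the continuation is symmetric
then $\Delta_0$ is the same for all agents. Let $\chi\in\{-1,1\}$ be the
sign of $\Gamma(\min J)$, and let $\Pi_J$ be the projection onto $J$.

\begin{lemma}
  \label{lem:fixed}
  There are a rate $c\in J$, a number $M$, and symmetric strategies and
  beliefs at the open histories, such that the following hold.
  \begin{enumerate}
  \item[(a)] The beliefs at time $1$ are $\nu^\pm_c$, and from then on
    they are updated as in the definition of equilibrium.
  \item[(b)] At every open history, $\sigma_i=1$ wherever
    $\tilde\Delta_i>0$, and $\sigma_i=0$ wherever $\tilde\Delta_i<0$.
  \item[(c)] $n\mu_0(\Delta_0>0)\le M\le n\mu_0(\Delta_0\ge0)$, and
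    $c=\Pi_J\big(c+\chi(M-c)\big)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Here $n$ is fixed. For $0<\delta<1/2$, let
  $\varphi_\delta:\mathbb R\to[\delta,1-\delta]$ be a continuous function
  that equals $\delta$ on $(-\infty,-\delta]$ and $1-\delta$ on
  $[\delta,\infty)$. Let $X_\delta$ be the set of permutation-invariant
  arrays $x=(x^s_j(h))$, indexed by states, agents and open histories,
  with entries in $[\delta,1-\delta]$. There are countably many indices,
  and $J\times X_\delta$ is a compact convex subset of
  $\mathbb R^{\mathbb N}$.

  We define a map from this set to itself. Given $(c,x)$, define $R^h_j$
  by starting from $R^\pm_c$ at time $1$, and multiplying by $x^1_j/x^0_j$
  each time that $j$ plays $1$ and by $(1-x^1_j)/(1-x^0_j)$ each time that
  she plays $0$. Define $q_i$ from these numbers by the first equation
  in~\eqref{eq:q}. Together with~\eqref{eq:closed}, this determines
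  $\tilde\Delta_i(h,z)$ and $\Delta_0(z)$ as continuous functions of
  $(c,x,z)$. Put
  \begin{align*}
    \sigma_i(h,z)=\varphi_\delta\big(\tilde\Delta_i(h,z)\big),\qquad
    M=n\int\varphi_\delta(\Delta_0(z))\,d\mu_0(z).
  \end{align*}
  These strategies are fully mixed. So, starting from $\nu^\pm_c$, they
  determine beliefs $\nu^h_j$ at all open histories by Bayes' rule. Let
  $x'\in X_\delta$ be the action probabilities~\eqref{eq:x} generated by
  these strategies and beliefs, and let $c'=\Pi_J(c+\chi(M-c))$.

  By bounded convergence, $(c,x)\mapsto(c',x')$ is continuous. It has a
  fixed point, by the Schauder--Tychonoff theorem. At a fixed point,
  induction on the length of $h$ gives $R^h_j=\int e^z\,d\nu^h_j$, so
  that~\eqref{eq:q} and~\eqref{eq:x} both hold.

  Now let $\delta\to0$. Write $\xi^h_j$ for the measure with density
  $\sigma_j(h,\cdot)$ with respect to $\nu^h_j$. By a diagonal argument
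  there is a subsequence along which $c$ and $M$ converge, and all the
  measures $\nu^h_j$ and $\xi^h_j$ converge weakly. We keep the same
  symbols for the limits. Since $e^z$ is continuous and bounded away from
  $0$ and $\infty$ on $[-a,b]$, all $R^h_j$ and $x^s_j(h)$ converge too.
  Hence $\Delta_0$ and each $\tilde\Delta_j(h,\cdot)$ converge uniformly to
  the functions determined by the limits.

  In the limit $\xi^h_j\le\nu^h_j$, so $\xi^h_j$ has a density
  $\sigma_j(h,\cdot)$ with values in $[0,1]$, and~\eqref{eq:x} holds. On
  any compact subset of the relatively open set
  $\{\tilde\Delta_j(h,\cdot)<0\}$, the approximating strategies eventually
  equal $\delta$. So $\xi^h_j$ gives this set no mass. In the same way,
  $\nu^h_j-\xi^h_j$ gives no mass to $\{\tilde\Delta_j(h,\cdot)>0\}$. We can
  therefore modify the density on a $\nu^h_j$-null set so that (b) holds
  for every $z$. Making one such choice for each orbit of pairs $(j,h)$
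  under permutations preserves symmetry.

  For each $\delta$, the belief about $j$ following $h$ is the
  normalization of $\xi^h_j$ if she plays $1$, and of $\nu^h_j-\xi^h_j$ if
  she plays $0$. The limiting belief therefore depends only on her own
  action, and is given by the same formula whenever the limiting mass is
  positive. With the continuity of $\nu^\pm_c$ in $c$, this proves (a).

  Finally, the integrand that defines $M$ tends to $1$ where the limit
  $\Delta_0$ is positive, and to $0$ where it is negative. The equation
  for $c$ passes to the limit by continuity. This proves (c).
\end{proof}

\section{Incentives}
\label{app:incentives}

For each large $n$, fix the objects given by Lemma~\ref{lem:fixed}, and
write $c=c_n$. We show that the limit on incentives at time $1$ does not
bind, and that the cutoff of rate $c_n$ is optimal at time $0$. Let
\begin{align*}
  \eps_n=\exp\left(-(n-k_+-1)g^2/8\right).
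\end{align*}

\begin{claim}
  \label{clm:reveal}
  At every open time $1$ history, each agent can guess $S$ from the
  others' time $1$ actions with probability of error at most $\eps_n$ in
  each state. Consequently $|\Delta_i-(2q_i-1)|\le\beta\eps_n$ there, and
  for large $n$ we have $\tilde\Delta_i=\Delta_i$ at all open histories.
\end{claim}
\begin{proof}
  Let $h$ be such a history, with $k$ speakers, and let $j$ be silent. By
  Lemma~\ref{lem:fixed}(b), $\sigma_j(h,z)=\ind{z>-\Lambda^n_k}$ outside
  the set in~\eqref{eq:band}, taken with $L=\Lambda^n_k$. By
  Claim~\ref{clm:first}, $-\Lambda^n_k\in[-a+2\gamma,\ b-2\gamma]$. In
  state $s$, the law of a silent agent's signal is within total variation
  distance $O(1/n)$ of $\mu_s$. Therefore
  \begin{align*}
    x^1_j(h)-x^0_j(h)\ge g-g/4-O(1/n)\ge g/2.
  \end{align*}
  Each agent sees at least $n-k_+-1$ other silent agents. She can compare
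  the average of their actions with the midpoint of its two conditional
  expectations. By Hoeffding's inequality, this test errs with
  probability at most $\eps_n$ in each state. The rest follows from
  Lemma~\ref{lem:myopic}, since $\beta\eps_n<\eta$ for large $n$.
\end{proof}

The equilibrium conditions now hold from time $1$ on. To study time $0$,
write $w=e^z$ and $D(w)=(1+w)\Delta_0(\log w)$. This amounts to giving
weight $w$ to costs in state $1$ and weight $1$ to costs in state $0$. Let
$\pi_s(k)$ be the probability in state $s$ that exactly $k$ of the other
$n-1$ agents speak, with $\pi_s(-1)=0$, and let
\begin{align*}
  r_k(w)=\min\{w\pi_1(k),\ \pi_0(k)\}.
\end{align*}
This is the weighted probability that $k$ others speak and that the
agent's myopic action at time $1$ is then wrong.

\begin{claim}
  \label{clm:limit}
  Uniformly on $[e^{-a},e^b]$, $D(w)=F_c(w)+o(1)$, where
  \begin{align*}
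    F_c(w)=w-1+\beta\left(w\,e^{\Lambda_{k_--1}(c)}P_c(k_--1)
      -P_c(k_+)\min\{w\,e^{\Lambda_{k_+}(c)},1\}\right).
  \end{align*}
  Moreover $F_c(e^b)=\Gamma(c)$, and
  \begin{align}
    \label{eq:chord}
    F_c(w)\le-(1-we^{-b})+we^{-b}\,\Gamma(c)
    \qquad\text{for }0\le w\le e^b.
  \end{align}
\end{claim}
\begin{proof}
  Time $0$ contributes $w-1$ to $D$. Suppose that the agent plays $u$ at
  time $0$, and consider her least weighted cost from time $1$ on, on the
  event that $k$ others speak. If $k+u$ is outside the window then she
  learns nothing more, and this cost is $(\lambda+\beta)r_k$. If $k+u$ is
  in the window then it is at least $\lambda r_k$. It is also at most
  $\lambda r_k+\beta\eps_n(w\pi_1(k)+\pi_0(k))$, since she can act
  myopically at time $1$ and then follow the test of
  Claim~\ref{clm:reveal}.

  Her action decides whether the history is open only when $k=k_--1$ or
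  $k=k_+$. Summing over $k$, we obtain
  \begin{align*}
    D(w)=w-1+\beta\big(r_{k_--1}(w)-r_{k_+}(w)\big)+O(\eps_n).
  \end{align*}
  For fixed $k$ we have $\pi_0(k)=P_c(k)+o(1)$ and
  $\pi_1(k)=e^{\Lambda^n_k}\pi_0(k)$. By~\eqref{eq:regular},
  $we^{\Lambda_{k_--1}(c)}<1$ for all $w\le e^b$. This gives the formula
  for $F_c$.

  Since $b+\Lambda_{k_--1}(c)=\Lambda_{k_-}(c)$ and
  $b+\Lambda_{k_+}(c)>0$, we have $F_c(e^b)=\Gamma(c)$. Finally, $F_c$ is
  convex and $F_c(0)=-1$, which gives~\eqref{eq:chord}.
\end{proof}

\begin{claim}
  \label{clm:interior}
  For large $n$, $M=c_n$. Moreover $\Gamma(c_n)\to0$.
\end{claim}
\begin{proof}
  Fix any $\zeta\in(0,1)$ that is smaller than $|\Gamma|$ at both
  endpoints of $J$, and let $n$ be large. The functions $F_c$ are
  uniformly Lipschitz. So if $\Gamma(c_n)\ge\zeta$, then $\Delta_0>0$ on a
  neighborhood of $b$ that does not depend on $n$, and $M>\max J$ by
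  Lemma~\ref{lem:fixed}(c). If $\Gamma(c_n)\le-\zeta$, then
  $F_{c_n}\le-\zeta$ by~\eqref{eq:chord}, so that $\Delta_0<0$ everywhere
  and $M=0$. Thus, whenever $|\Gamma(c_n)|\ge\zeta$, the number $M-c_n$ is
  nonzero and has the sign of $\Gamma(c_n)$.

  If $c_n=\min J$ it follows that $\chi(M-c_n)>0$, and if $c_n=\max J$ it
  follows that $\chi(M-c_n)<0$. Each of these contradicts
  $c_n=\Pi_J(c_n+\chi(M-c_n))$. So $c_n$ is interior, and the same
  equation gives $M=c_n$. This in turn forces $|\Gamma(c_n)|<\zeta$.
\end{proof}

Uniform convergence does not by itself show that $D$ changes sign only
once. For that we need to control the slope of the error term.

\begin{claim}
  \label{clm:cutoff}
  For large $n$, $D$ is negative on $[e^{-a},e^{b-\gamma}]$ and strictly
  increasing on $[e^{b-\gamma},e^b]$.
\end{claim}
\begin{proof}
  The first assertion follows from Claim~\ref{clm:limit} and
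  $\Gamma(c_n)\to0$.

  For the second, let $z\in[b-\gamma,b]$, and suppose that $k$ others
  speak. By Claim~\ref{clm:first}, the agent's myopic action at time $1$
  is $\ind{k\ge k_-}$, and $|2q-1|\ge\tanh(\gamma/2)$. By
  Claim~\ref{clm:reveal}, for large $n$ this action is optimal at open
  histories, as it is at closed ones.

  For $u\in\{0,1\}$ and any weight $w\ge0$, consider an agent who plays
  $u$ at time $0$ and $\ind{k\ge k_-}$ at time $1$. Let $\rho_u(w)$ be her
  least weighted cost from time $2$ on, discounted to time $0$, on the
  event that the history is open. On $[e^{b-\gamma},e^b]$, the computation
  in Claim~\ref{clm:limit} becomes the exact identity
  \begin{align*}
    D(w)=w-1+\beta\big(w\,\pi_1(k_--1)-\pi_0(k_+)\big)
      +\rho_0(w)-\rho_1(w).
  \end{align*}
  Each $\rho_u$ is an infimum of affine functions with nonnegative
  coefficients. It is therefore nonnegative, nondecreasing and concave on
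  $[0,\infty)$. By Claim~\ref{clm:reveal}, $\rho_u(w)\le\beta\eps_n(1+w)$.
  Its one-sided slopes at any $w\ge e^{-a}$ thus lie between $0$ and
  \begin{align*}
    \rho_u(w)/w\le\beta\eps_n(1+e^a).
  \end{align*}
  For large $n$ this is less than $1$, and so $D$ is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
  By Claim~\ref{clm:cutoff}, $\Delta_0$ has at most one zero. As $\mu_0$
  is non-atomic, Lemma~\ref{lem:fixed}(c) and Claim~\ref{clm:interior}
  give
  \begin{align*}
    n\mu_0(\Delta_0>0)=M=c_n>0.
  \end{align*}
  So there is a $\theta_n$ such that $\Delta_0$ is negative below
  $\theta_n$ and positive above it, and $\mu_0(Z>\theta_n)=c_n/n$. Let each
  agent speak if and only if $Z_i>\theta_n$. This is optimal for every
  signal, and by Bayes' rule it yields the time $1$ beliefs
  $\nu^\pm_{c_n}$.

  The equilibrium conditions hold at closed histories by
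  Appendix~\ref{app:first}, and at open histories by Lemma~\ref{lem:fixed}
  and Claim~\ref{clm:reveal}. We therefore have a symmetric perfect
  Bayesian equilibrium. In Definition~\ref{def:silent}, property (i) has
  just been shown, (ii) holds by construction, and (iii) follows from
  Claim~\ref{clm:reveal}. Finally, $\Gamma(c_n)\to0$ by
  Claim~\ref{clm:interior}.
\end{proof}

\end{document}
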